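\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\S{\mathbb{S}}
\def\T{\mathbb{T}}
\def\B{\mathbb{B}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\tr{\mathrm{Tr}}
\def\re{\mathrm{Re}\,}
\def\diag{\mathrm{diag}}
\def\pf{\noindent{\bf Proof: }}
\def\eproof{\hfill$\blacksquare$\medskip}
\newcommand{\inp}[2]{\langle #1,\,#2\rangle}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title{\sc Structured inverse least-squares problem for Jordan triple systems of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
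\maketitle

{\small\noindent{\bf Abstract.}
We solve the problem $\min_{A\in\S}\|AX-B\|_F$ for every real-linear space $\S$ of real or complex matrices such that $AC^HA\in\S$ whenever $A,C\in\S$. Adhikari and Alam treated the Jordan and Lie algebras of one unitary orthosymmetric scalar product. Our class contains the Jordan and Lie algebras of all unitary scalar products, all their intersections, and spaces to which block partitioning does not apply. We determine all solutions, the solution of smallest Frobenius norm, and all solutions of smallest spectral norm. The smallest spectral norm equals the norm of any solution on the subspace where all solutions agree. For every unitarily invariant norm, the smallest norm of a solution is the value of an unstructured $2\times2$ block completion problem. The solution of smallest Frobenius norm is within a factor $2/\sqrt3$ of optimal in all these norms, and this constant is best possible.}

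\medskip\noindent{\bf Keywords.} Structured matrices, inverse least-squares, Jordan triple systems, norm-preserving dilations, unitarily invariant norms.

\medskip\noindent{\bf AMS subject classification:} 15A24, 15A60, 17C65, 47A20, 65F20.

\section{Introduction}

Let $\K=\R$ or $\C$. We call a real-linear subspace $\S\subset\K^{m\times n}$ a {\em triple system} if
$$AC^HA\in\S\quad\mbox{for all } A,C\in\S.$$
These spaces are the finite-dimensional real versions of the $J^*$-algebras of Harris~\cite{Har}. Symmetric, Hermitian and Hamiltonian matrices are examples. So are bisymmetric, centrosymmetric, circulant, quaternion and Hermitian Hamiltonian matrices. Any intersection of triple systems is a triple system, so any number of such structures may be imposed at once.

Given $X$ and $B$, the {\em structured mapping problem} asks for $A\in\S$ with $AX=B$; see \cite{MMT,AA1}. When the data are inconsistent, one minimizes the residual instead.

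\medskip\noindent{\sc Problem-I.} {\bf (Structured inverse least-squares problem)}
Let $X\in\K^{n\times p}$ and $B\in\K^{m\times p}$, and put $\rho^\S(X,B):=\min_{A\in\S}\|AX-B\|_F$. Call the minimizers {\em solutions}. For a unitarily invariant norm $\|\cdot\|$, put
$$\sigma^\S(X,B):=\min\{\|A\| : A \mbox{ is a solution}\},$$
and call the solutions of this norm {\em optimal}. Find $\rho^\S(X,B)$, $\sigma^\S(X,B)$, the solutions and the optimal solutions.

\medskip
Higham~\cite{Hig} solved the least-squares problem for real symmetric matrices. Adhikari and Alam \cite[Theorems 3.2 and 3.3]{AA} solved {\sc Problem-I}, for the Frobenius and spectral norms, when $\S$ is the Jordan or Lie algebra of a scalar product whose matrix is unitary and is (skew-)symmetric or (skew-)Hermitian. Theirs is the closest earlier result. Other structures have been handled one at a time in the Frobenius norm, for example in \cite{Tre,ZL}. Two-sided Frobenius norm problems are studied in \cite{DB,LL}, and an iterative method for residuals in Schatten norms is given in \cite{WLL}.

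We extend the theorems of \cite{AA} to all triple systems. We show that the normal equation is always a Sylvester equation, and we solve it (Theorem~\ref{th:ls}). We then determine all optimal solutions for the Frobenius and spectral norms. For an arbitrary unitarily invariant norm, we reduce the computation of $\sigma^\S(X,B)$ to an unstructured completion problem and show that one explicit solution is within a factor $2/\sqrt3$ of optimal (Theorem~\ref{th:opt}). For any family of unitary scalar products, orthosymmetric or not, the formulas take a simple block form (Theorem~\ref{th:sp}). The residual is measured in the Frobenius norm throughout. Toeplitz and Hankel matrices, and the algebras of non-unitary scalar products, are in general not triple systems and are not covered.

The method of \cite{AA} partitions $A$ so that the part left free by the data is one block, and then applies the dilation theorem of Davis, Kahan and Weinberger~\cite{DKW}. In a general triple system there is no such partition (Example~\ref{ex:noblock}). Our main tool replaces it: the space $\{Z\in\S:ZX=0\}$ is always the top component of a grading of $\S$ with three terms (Theorem~\ref{th:grading}). This space is an inner ideal. Gradings attached to inner ideals appear in \cite{EM}, where the extreme components must annihilate each other, and in \cite{FGGN}, where the number of terms is not restricted to three. We have not found Theorem~\ref{th:grading} in the literature. Our proof is elementary and does not use the classification of triple systems.

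\medskip\noindent{\bf Notation.} We write $A^T$, $A^H$ and $A^\dagger$ for the transpose, conjugate transpose and Moore--Penrose inverse, and $\circ$ for the Hadamard product. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\sigma_2^\S$ and $\sigma_F^\S$ are the corresponding values of $\sigma^\S$. A contraction is a matrix with $\|C\|_2\le1$. Spaces of matrices are regarded as real spaces with inner product $\inp{A}{C}:=\re\tr(C^HA)$. The orthogonal projector onto such a space $\S$ is $\cP_\S$, and $\cT^*$ is the adjoint of an operator $\cT$ on matrices.

\section{Structured matrices}

Put $\{A,G,C\}:=AG^HC+CG^HA$. By polarization, a real-linear subspace $\S$ is a triple system if and only if $\{\S,\S,\S\}\subset\S$.

\begin{example}\label{ex:list}\rm
The following spaces are triple systems.
\begin{enumerate}
\item[(a)] The Jordan and Lie algebras $\{A: M^{-1}A^*M=\pm A\}$, where $*\in\{T,H\}$ and $M$ is any unitary matrix.
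\item[(b)] The spaces $\{A:UAV=A\}$ and $\{A:U\bar AV=A\}$, where $U$ and $V$ are unitary. These include the centrosymmetric, centrohermitian and circulant matrices, and complex representations of quaternion matrices.
\item[(c)] The real or complex span of pairwise anticommuting Hermitian unitary matrices.
\item[(d)] The space $\{\diag(A,A^H):A\in\S\}$, for a triple system $\S$.
\end{enumerate}
\end{example}

We use two standard identities; see \cite{Loo} for background. First, the form
$$[A,C\,|\,G,W]:=\inp{\{A,G,C\}}{W}=\re\tr(AG^HCW^H+CG^HAW^H)$$
is unchanged by each of the swaps $A\leftrightarrow C$, $G\leftrightarrow W$ and $(A,C)\leftrightarrow(G,W)$. Second, a {\em Sylvester operator} $\cT C=LC+CR$ has adjoint $\cT^*C=L^HC+CR^H$, and expansion gives
\begin{equation}\label{der}
\cT\{A,G,C\}=\{\cT A,G,C\}-\{A,\cT^*G,C\}+\{A,G,\cT C\}.
\end{equation}
The map $\cD(A,G):C\mapsto\{A,G,C\}$ is a Sylvester operator with adjoint $\cD(G,A)$. If $A$ and $G$ lie in a triple system $\S$, then both operators preserve $\S$, and so they commute with $\cP_\S$.

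The next lemma is well known in the complex case; compare \cite{Har,AF}.

\begin{lemma}\label{lem:proj}
Let $\S$ be a triple system.
\begin{enumerate}
\item[(a)] Let $C\in\S$ have distinct nonzero singular values $s_1>\dots>s_q$, and group its SVD as $C=\sum_j s_jE_j$ with partial isometries $E_j$. Then every $E_j$ and every $C(C^HC)^k$ lies in $\S$.
\item[(b)] $\|\cP_\S G\|\le\|G\|$ for every $G\in\K^{m\times n}$ and every unitarily invariant norm.
\end{enumerate}
\end{lemma}

\pf (a) We have $C(C^HC)^{k+1}=\frac12\{C,C,C(C^HC)^k\}$, so these matrices lie in $\S$ by induction. Each $E_j$ is a real linear combination of them, by interpolation.

(b) Apply (a) to $C=\cP_\S G$, and let $\|\cdot\|_{(k)}$ be the sum of the $k$ largest singular values. If $k$ is the rank of $E_1+\dots+E_l$, then von Neumann's trace inequality gives
$$\|C\|_{(k)}=\inp{C}{E_1+\dots+E_l}=\inp{G}{E_1+\dots+E_l}\le\|G\|_{(k)}.$$
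Between consecutive such values of $k$ (starting from $k=0$), $\|C\|_{(k)}$ is affine in $k$, and after the last one it is constant. Since $\|G\|_{(k)}$ is concave and nondecreasing in $k$, the inequality holds for all $k$. Fan's dominance theorem \cite[Chapter IV]{Bha} completes the proof. \eproof

For a triple system $\S$ and $X\in\K^{n\times p}$, we set
$$\cN:=\{Z\in\S:ZX=0\},\qquad \cM:=\S\cap\cN^\perp.$$
The adjoint of the map $\S\ni A\mapsto AX$ is $W\mapsto\cP_\S(WX^H)$. Hence
\begin{equation}\label{range}
\cM=\{\cP_\S(WX^H):W\in\K^{m\times p}\}.
\end{equation}

\begin{definition}\rm
A {\em grading} of $\S$ is an orthogonal decomposition $\S=\S_0\oplus\S_1\oplus\S_2$ into real subspaces such that
$$\{\S_i,\S_j,\S_k\}\subset\S_{i-j+k},$$
where $\S_l:=0$ for $l\notin\{0,1,2\}$. It is {\em adapted to $X$} if $\S_2=\cN$.
\end{definition}

Each $\S_i$ is then a triple system. The model is a block partition. Let $P$ and $Q$ be orthogonal projectors, and let $\B_i$ be the eigenspace of $C\mapsto(I-P)C+C(I-Q)$ for the eigenvalue $i$. By (\ref{der}), the spaces $\B_i$ form a grading of $\K^{m\times n}$. In bases that list the ranges of $P$ and $Q$ first,
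\begin{equation}\label{blocks}
\B_0=\mat{*&0\\0&0},\qquad\B_1=\mat{0&*\\ *&0},\qquad\B_2=\mat{0&0\\0&*}.
\end{equation}

\begin{example}\label{ex:noblock}\rm
For $a\in\R^3$, let $[a]$ be the matrix of $x\mapsto a\times x$, and put $A(a):=\diag([a],a^T)\in\R^{4\times6}$. Since $A(a)A(b)^TA(a)=(a^Tb)A(a)$, these matrices form a triple system. For $X=e_4$ we get $\cN=\{A(a):a_1=0\}$. The matrices in $\cN$ have no common left null vector, and their common null space is spanned by $e_4$. So $\cN\subset\B_2$ forces $P=0$ and $Q\in\{0,e_4e_4^T\}$. But then $A(e_1)\in\cM$ has a nonzero component in $\B_2$. Thus no block partition separates $\cN$ from $\cM$.
\end{example}

The next result shows that an adapted grading exists nevertheless.

\begin{theorem}\label{th:grading}
Let $\S\subset\K^{m\times n}$ be a triple system and $X\in\K^{n\times p}$. Then
$$\S_0:=\mathrm{span}_\R\{\cM,\cN,\cM\},\qquad\S_1:=\cM\cap\S_0^\perp,\qquad\S_2:=\cN$$
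is a grading of $\S$ adapted to $X$. Moreover, let $\cT$ be a Sylvester operator such that $\cT$ and $\cT^*$ preserve $\S$ and $\cT\cM\subset\cM$. Then $\cT\S_0\subset\S_0$.
\end{theorem}

\pf {\em Step 1.} Clearly $\{\cN,\S,\cN\}\subset\cN$. So for $Z,Z'\in\cN$, $Y\in\cM$ and $G\in\S$,
\begin{equation}\label{s1}
[Z,Z'\,|\,Y,G]=\inp{\{Z,G,Z'\}}{Y}=0.
\end{equation}
Taking $G\in\cM$ and swapping the two pairs shows that $\S_0\subset\cM$. Equation (\ref{s1}) also gives $\{Z,Y,Z'\}=0$, that is,
\begin{equation}\label{anti}
Z^HYZ'^H=-Z'^HYZ^H,\quad\mbox{and in particular}\quad Z^HYZ^H=0.
\end{equation}
If $\cT$ is as in the statement, then $\cT^*\cN\subset\cN$, and (\ref{der}) yields $\cT\S_0\subset\S_0$. This proves the last assertion.

{\em Step 2.} We claim that
\begin{equation}\label{key}
\{\cM,\cN,\S_0\}=0.
\end{equation}
Let $Z,Z'\in\cN$ and $G,G'\in\S$, and write $Y\in\cM$ as $Y=\cP_\S(WX^H)$ by (\ref{range}). Since $X^HZ^H=X^HZ'^H=0$, and since $\cD(G,Z)$ and $\cD(G',Z')$ commute with $\cP_\S$, we have
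$$\{G',Z',\{G,Z,Y\}\}=\cP_\S(G'Z'^HGZ^HWX^H).$$
Therefore
\begin{equation}\label{vanish}
Z'^HGZ^H=0\quad\Longrightarrow\quad\{G',Z',\{G,Z,Y\}\}=0.
\end{equation}

Now let $Y_1,Y_2,Y_3\in\cM$ and $Z_1,Z_2\in\cN$, and put $F:=\{Y_1,Z_1,\{Y_2,Z_2,Y_3\}\}$. We must show that $F=0$. The matrix $F$ is a sum of four products $Y_aZ_b^HY_cZ_d^HY_e$ with $\{b,d\}=\{1,2\}$. Multiply such a product by $Z_i^H$ on either side, where $i\in\{1,2\}$. By (\ref{anti}), interchanging $Z_b$ and $Z_d$ only changes the sign, so we may arrange a factor $Z_i^HYZ_i^H=0$ with $Y\in\cM$. Hence $Z_i^HF=0$ and $FZ_i^H=0$.

The self-adjoint operator $\cT:=\cD(F,F)$ is given by $\cT G=FF^HG+GF^HF$. It therefore satisfies
\begin{equation}\label{kill}
\cT Z_i=0,\qquad Z_i^H(\cT G)Z_j^H=0\qquad(G\in\S,\ i,j\in\{1,2\}).
\end{equation}
Applying (\ref{der}) twice, we obtain
\begin{align*}
2FF^HF=\cT F={}&\{\cT Y_1,Z_1,\{Y_2,Z_2,Y_3\}\}\\
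&+\{Y_1,Z_1,\{\cT Y_2,Z_2,Y_3\}\}+\{Y_1,Z_1,\{\cT Y_3,Z_2,Y_2\}\}.
\end{align*}
The last two terms vanish by (\ref{vanish}) and (\ref{kill}). Put $G:=\cT Y_1$. By (\ref{der}) for $\cD(G,Z_1)$, the first term equals
$$\{Y_3,Z_2,\{G,Z_1,Y_2\}\}-\{Y_2,\{Z_1,G,Z_2\},Y_3\}+\{Y_2,Z_2,\{G,Z_1,Y_3\}\}.$$
The outer terms vanish by (\ref{vanish}) and (\ref{kill}), and $\{Z_1,G,Z_2\}=0$ by (\ref{kill}). So $FF^HF=0$, whence $F=0$. This proves (\ref{key}).

{\em Step 3.} Write $(ik|jl)$ for the statement $[\S_i,\S_k\,|\,\S_j,\S_l]=0$. We must prove it whenever $i+k\ne j+l$. Up to the symmetries of the form, there are fourteen cases.
\begin{enumerate}
\item[(i)] The five cases $(22|jl)$ with $jl\ne22$ follow from (\ref{s1}).
\item[(ii)] $(00|12)$, $(01|12)$ and $(11|12)$ hold because $\{\cM,\cN,\cM\}\perp\S_1$.
\item[(iii)] $(00|02)$ and $(01|02)$ follow from (\ref{key}).
\item[(iv)] For $Z,Z'\in\cN$, the operator $\cD(Z,Z')$ maps $\cM$ into $\cM$ by (i). By Step 1 it preserves $\S_0$, which gives $(02|12)$.
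\item[(v)] For $Y\in\cM$ and $Y_1\in\S_1$, the operator $\cD(Y,Y_1)$ maps $\cM$ into $\cM$ by (ii). So it preserves $\S_0$, which gives $(00|11)$ and $(01|11)$.
\item[(vi)] Let $\cT:=\cD(Y_0,Y_1)$ with $Y_0\in\S_0$ and $Y_1\in\S_1$. Then $\cT\cM\subset\S_0$ by (ii) and (v), and $\cT^*\cN=0$ by (ii) and (iv). By (\ref{der}), $\cT\S_0$ lies in the span of $\{\cM,\cN,\S_0\}$, which is zero by (\ref{key}). This gives $(00|01)$.
\end{enumerate}
This completes the proof. \eproof

Although the whole grading need not come from a block partition, any two matrices $A_0\in\S_0$ and $A_1\in\S_1$ can be put in block form together.

\begin{lemma}\label{lem:block}
Let $\S_0\oplus\S_1\oplus\S_2$ be a grading of a triple system.
\begin{enumerate}
\item[(a)] For $A_0\in\S_0$ and $A_1\in\S_1$, there are orthogonal projectors $P$ and $Q$ such that $A_0\in\B_0$ and $A_1\in\B_1$.
\item[(b)] For $C\in\S_i$, $W\in\S_j$ and any function $f:[0,\infty)\to[0,\infty)$, we have $f(CC^H)\,W\,f(C^HC)\in\S_j$.
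\end{enumerate}
\end{lemma}

\pf (a) The matrices $A_1(A_1^HA_1)^k$ lie in $\S_1$, and $\{\S_0,\S_1,\S_0\}=0$. Hence
$$A_0^HA_1(A_1^HA_1)^kA_0^H=0\qquad(k\ge0).$$
Let $\mathcal X$ be the sum of the ranges of the matrices $(A_1^HA_1)^kA_0^H$, $k\ge0$. Let $Q$ project onto $\mathcal X$, and let $I-P$ project onto $A_1\mathcal X$. Then $A_0Q=A_0$ and $PA_1Q=0$ by construction, and $(I-P)A_0=0$ by the displayed identity. Finally, $(I-P)A_1(I-Q)=0$ because $A_1^HA_1\mathcal X\subset\mathcal X$.

(b) For $k\ge1$ we have $(CC^H)^kW+W(C^HC)^k=\{C(C^HC)^{k-1},C,W\}\in\S_j$. So for each real polynomial $q$, the operator $W\mapsto q(CC^H)W+Wq(C^HC)$ preserves $\S_j$. Its exponential $W\mapsto e^{q(CC^H)}We^{q(C^HC)}$ does too. Choose $q=\log(f+\epsilon)$ on the spectra of $CC^H$ and $C^HC$, and let $\epsilon\downarrow0$. \eproof

We need only the following part of the classical dilation theorem.

\begin{theorem}[Parrott \cite{Par}; Davis--Kahan--Weinberger \cite{DKW}]\label{th:dkw}
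For matrices $A_{11},A_{12},A_{21}$ of compatible sizes,
$$\min_{A_{22}}\left\|\mat{A_{11}&A_{12}\\A_{21}&A_{22}}\right\|_2=\max\left\{\left\|\mat{A_{11}\\A_{21}}\right\|_2,\ \left\|\mat{A_{11}&A_{12}}\right\|_2\right\}.$$
\end{theorem}

For a contraction $C$, put $\Delta_C:=(I-C^HC)^{1/2}$ and
$$\Phi_C(W):=\Delta_{C^H}W\Delta_C,\qquad\Phi_C^\dagger(W):=\Delta_{C^H}^\dagger W\Delta_C^\dagger.$$
If $C\in\S_i$, then both maps preserve every $\S_j$, by Lemma~\ref{lem:block}(b). The next lemma comes from the M\"obius transformations of the matrix ball \cite{Har}, which the grading turns into polynomial maps. We write $\S_{>i}:=\bigoplus_{j>i}\S_j$.

\begin{lemma}\label{lem:mob}
Let $\S_0\oplus\S_1\oplus\S_2$ be a grading of a triple system, $i\in\{0,1\}$ and $C\in\S_i$.
\begin{enumerate}
\item[(a)] If $W\in\S_{>i}$, and $C$ and $W+WC^HW$ are contractions, then $C+\Phi_C(W)$ is a contraction.
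\item[(b)] If $G\in\S_{>i}$ and $C+G$ is a contraction, then $C$ is a contraction. Further, $W:=\Phi_C^\dagger(G)$ satisfies $\Phi_C(W)=G$, and $W+WC^HW$ is a contraction.
\end{enumerate}
\end{lemma}

\pf Let $C$ be a contraction and $W\in\S_{>i}$. Then $WC^HW\in\S_{>i+1}$, and so
$$WC^HWC^HW=\tfrac12\{W,C,WC^HW\}\in\S_{>i+2}=0.$$
Hence $T:=I-C^HW$ is nonsingular, and $\widehat W:=W+WC^HW$ satisfies $\widehat WT=W$. Put
$$N:=T^H(I-\widehat W^H\widehat W)T=T^HT-W^HW=I-W^HC-C^HW-W^H\Delta_{C^H}^2W.$$
Using $\Delta_{C^H}C=C\Delta_C$, we find
\begin{equation}\label{defect}
I-(C+\Phi_C(W))^H(C+\Phi_C(W))=\Delta_CN\Delta_C.
\end{equation}
Since $N$ is positive semidefinite exactly when $\|\widehat W\|_2\le1$, this proves (a).

In (b), $C=\cP_{\S_i}(C+G)$ is a contraction by Lemma~\ref{lem:proj}(b). Let $(u_j,v_j)$, $j=1,\dots,r$, be the pairs in an SVD of $C$ that belong to the singular value $1$; possibly $r=0$. The $v_j$ span $\ker\Delta_C$, and the $u_j$ span $\ker\Delta_{C^H}$. By Lemma~\ref{lem:proj}(a), $\sum_ju_jv_j^H$ lies in $\S_i$, so it is orthogonal to $G$. Thus $\sum_j\re u_j^H(C+G)v_j=r$. As $C+G$ is a contraction, this forces $(C+G)v_j=u_j$ and $(C+G)^Hu_j=v_j$. So $Gv_j=0$ and $G^Hu_j=0$, which gives $\Phi_C(W)=G$.

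Also $Wv_j=0$ and $W^Hu_j=0$, whence $Nv_j=v_j$. So the Hermitian matrix $N$ is the identity on $\ker\Delta_C$. By (\ref{defect}), it is positive semidefinite on the orthogonal complement. Therefore $\|\widehat W\|_2\le1$. \eproof

\section{Structured inverse least-squares problem}

Throughout this section, $X\in\K^{n\times p}$ and $B\in\K^{m\times p}$. The normal equation of {\sc Problem-I} is $\cP_\S(AXX^H)=\cP_\S(BX^H)$. We first remove the projector from its left side.

\begin{lemma}\label{lem:syl}
Let $\S\subset\K^{m\times n}$ be a triple system. There are Hermitian matrices $L\in\K^{m\times m}$ and $R\in\K^{n\times n}$ such that
\begin{equation}\label{syl}
\cP_\S(AXX^H)=LA+AR\qquad\mbox{for all }A\in\S.
\end{equation}
One such pair $(L,R)$ is the orthogonal projection of $(0,XX^H)$ onto the real span of the pairs $(AA^H,A^HA)$, $A\in\S$.
\end{lemma}

\pf For this pair, $\cT C:=LC+CR$ is a real linear combination of operators $\cD(A,A)$ with $A\in\S$. So it is self-adjoint and preserves $\S$. For $A\in\S$,
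$$\inp{\cT A}{A}=\inp{L}{AA^H}+\inp{R}{A^HA}=\inp{XX^H}{A^HA}=\|AX\|_F^2.$$
Thus the two sides of (\ref{syl}) are self-adjoint operators on $\S$ with the same quadratic form, and they coincide. \eproof

Fix any Hermitian pair $(L,R)$ satisfying (\ref{syl}), with spectral decompositions $L=U\diag(\alpha_i)U^H$ and $R=V\diag(\beta_j)V^H$. Define $D,\Omega\in\R^{m\times n}$ by
$$(D_{ij},\Omega_{ij}):=\begin{cases}\big((\alpha_i+\beta_j)^{-1},\,0\big),&\alpha_i+\beta_j\ne0,\\(0,\,1),&\alpha_i+\beta_j=0,\end{cases}$$
and set
$$\widehat C:=U^H\cP_\S(BX^H)V,\qquad A_F:=U(D\circ\widehat C)V^H.$$
The next result describes all solutions.

\begin{theorem}\label{th:ls}
Let $\S\subset\K^{m\times n}$ be a triple system. Then $A_F\in\cM$ and
$$\rho^\S(X,B)=\Big(\|B\|_F^2-\sum_{i,j}D_{ij}|\widehat C_{ij}|^2\Big)^{1/2}.$$
The set of solutions is $A_F+\cN$, and $\cN=\{U(\Omega\circ(U^HZV))V^H:Z\in\S\}$.
\end{theorem}

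\pf The self-adjoint operator $\cT G:=LG+GR$ on $\K^{m\times n}$ preserves $\S$. Its Moore--Penrose inverse and the orthogonal projector onto its kernel are
$$G\mapsto U(D\circ(U^HGV))V^H\quad\mbox{and}\quad G\mapsto U(\Omega\circ(U^HGV))V^H.$$
Both are real polynomials in $\cT$, so both preserve $\S$. By (\ref{syl}), $\inp{\cT A}{A}=\|AX\|_F^2$ on $\S$ and $\S\cap\ker\cT=\cN$. This gives the formula for $\cN$.

By (\ref{range}), $C:=\cP_\S(BX^H)$ lies in $\cM$. Its projection onto $\ker\cT$ lies in $\cN$, and is therefore zero. So $A_F=\cT^\dagger C$ lies in $\cM$ and satisfies $\cT A_F=C$. For $A\in\S$ we obtain
\begin{align*}
\|AX-B\|_F^2&=\inp{\cT A}{A}-2\inp{A}{C}+\|B\|_F^2\\
&=\|(A-A_F)X\|_F^2+\|B\|_F^2-\inp{A_F}{C}.
\end{align*}
The remaining assertions follow. \eproof

All solutions agree on the subspace
$$\cV:=\{v\in\K^n:Zv=0\mbox{ for all }Z\in\cN\},$$
which contains the range of $X$ and may be larger. Let $\Pi$ be the orthogonal projector onto $\cV$. We now determine the optimal solutions.

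\begin{theorem}\label{th:opt}
Let $\S\subset\K^{m\times n}$ be a triple system. Fix a grading adapted to $X$, for instance that of Theorem~\ref{th:grading}, and write $A_F=A_0+A_1$ with $A_i\in\S_i$.
\begin{enumerate}
\item {\bf Frobenius norm:} We have $\sigma_F^\S(X,B)=\|D\circ\widehat C\|_F$, and $A_F$ is the only optimal solution.

\item {\bf Unitarily invariant norms:} Let $P$ and $Q$ be orthogonal projectors for which $A_0\in\B_0$ and $A_1\in\B_1$, as in Lemma~\ref{lem:block}(a). For every unitarily invariant norm,
\begin{equation}\label{ui}
\sigma^\S(X,B)=\min_{W\in\K^{m\times n}}\|A_F+(I-P)W(I-Q)\|,
\end{equation}
and some matrix attaining this minimum is an optimal solution. Moreover,
\begin{equation}\label{const}
\|A_F\|\le\frac{2}{\sqrt3}\,\sigma^\S(X,B).
\end{equation}

\item {\bf Spectral norm:} We have
\begin{equation}\label{spec}
\sigma_2^\S(X,B)=\max\left\{\left\|\mat{A_0\\A_1}\right\|_2,\ \left\|\mat{A_0&A_1}\right\|_2\right\}=\|A_F\Pi\|_2.
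\end{equation}
Let $\mu\ge\sigma_2^\S(X,B)$ and $\mu>0$. Then $E:=A_0/\mu$ and $K:=\Phi_E^\dagger(A_1/\mu)$ are contractions, and the solutions with $\|A\|_2\le\mu$ are exactly the matrices
\begin{equation}\label{all}
A=A_F+\mu\,\Delta_{E^H}\big(\Delta_{K^H}Z\Delta_K-KE^HK\big)\Delta_E,\qquad Z\in\cN,\ \ \|Z\|_2\le1.
\end{equation}
If $\sigma_2^\S(X,B)>0$, then the choice $\mu=\sigma_2^\S(X,B)$ gives all optimal solutions. They form a convex set of real dimension $\dim\Phi_E(\Phi_K(\cN))$. In particular, the optimal solution is unique if and only if $\Phi_E(\Phi_K(\cN))=0$.
\end{enumerate}
\end{theorem}

\pf The first part follows from Theorem~\ref{th:ls}, because $A_F\perp\cN$.

{\em Proof of (\ref{ui}).} Put $\T_i:=\S_i\cap\B_i$. Both $(\S_i)$ and $(\B_i)$ are gradings, so $\{\T_i,\T_j,\T_k\}\subset\T_{i-j+k}$. Hence $\T:=\T_0\oplus\T_1\oplus\T_2$ is a triple system, and it contains $A_F$. Any $Z$ in $\S_2$ or in $\B_2$ is orthogonal to $\T_0$ and $\T_1$, so
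$$\cP_\T(A_F+Z)=A_F+\cP_{\T_2}Z.$$
By Lemma~\ref{lem:proj}(b), the minima of $\|A_F+Z\|$ over $Z\in\S_2$ and over $Z\in\B_2$ both equal the minimum over $Z\in\T_2$. This proves (\ref{ui}), with a common minimizer.

{\em Proof of (\ref{const}).} If $\K=\R$, extend the norm to complex matrices by the same function of the singular values. Let $A=A_0+A_1+A_2$, with $A_2\in\B_2$, attain the minimum in (\ref{ui}). For real $t$, the matrix
$$A(t):=\big(P+e^{it}(I-P)\big)A\big(Q+e^{it}(I-Q)\big)=A_0+e^{it}A_1+e^{2it}A_2$$
has the same norm as $A$. Now (\ref{const}) follows from the identity
$$e^{-i\pi/6}A(\pi/3)+e^{i\pi/6}A(-\pi/3)=\sqrt3\,(A_0+A_1).$$

{\em Proof of (\ref{spec}).} Write $\sigma:=\sigma_2^\S(X,B)$, and let $A_{ij}$ be the blocks of $A_F$ in the partition (\ref{blocks}). Then
\begin{align*}
A_0^HA_0+A_1^HA_1&=\diag(A_{11}^HA_{11}+A_{21}^HA_{21},\ A_{12}^HA_{12}),\\
A_0A_0^H+A_1A_1^H&=\diag(A_{11}A_{11}^H+A_{12}A_{12}^H,\ A_{21}A_{21}^H).
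\end{align*}
So the first equality in (\ref{spec}) follows from (\ref{ui}) and Theorem~\ref{th:dkw}.

Every solution $A$ satisfies $A\Pi=A_F\Pi$, so $\sigma\ge\|A_F\Pi\|_2$. For the reverse inequality, assume $\sigma>0$ and let $A$ be optimal. Then $\sigma$ is the distance from $A$ to $\cN$ in $(\S,\|\cdot\|_2)$. By the Hahn--Banach theorem, there is $Y\in\cM$ with
$$\inp{A}{Y}=\sigma\quad\mbox{and}\quad\inp{G}{Y}\le\|G\|_2\ \mbox{ for all }G\in\S.$$
Let $Y=\sum_jt_ju_jv_j^H$ be an SVD with all $t_j>0$. By Lemma~\ref{lem:proj}(a) we may take $G=\sum_ju_jv_j^H$, which gives $\sum_jt_j\le1$. Since $\sigma=\sum_jt_j\,\re u_j^HAv_j$ and $\|A\|_2=\sigma$, we get $Av_j=\sigma u_j$ for all $j$. Hence $\|Av\|_2=\sigma\|v\|_2$ on the range of $Y^H$. It remains to find a nonzero vector of $\cV$ in this range.

For this purpose, write $Y=Y_0+Y_1$ in the grading of Theorem~\ref{th:grading}. Put $W:=Y_1$ if $Y_1\ne0$, and $W:=Y_0$ otherwise. In both cases the grading gives $\{Z,Y,W\}\in\cN$ for all $Z\in\cN$. Therefore
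$$ZY^HWX=\{Z,Y,W\}X=0\qquad(Z\in\cN),$$
so the columns of $Y^HWX$ lie in $\cV$. To see that they are not all zero, let $\cT$ be the Sylvester operator in (\ref{syl}). It maps $\S$ into $\cM$, so it preserves $\S_0$ by Theorem~\ref{th:grading}. Thus $\inp{Y_0X}{Y_1X}=\inp{\cT Y_0}{Y_1}=0$, and
$$\inp{Y^HWX}{X}=\inp{WX}{YX}=\|WX\|_F^2>0,$$
because $0\ne W\in\cM$. This proves (\ref{spec}).

{\em Proof of (\ref{all}).} We return to the grading fixed in the statement and put $F:=A_1/\mu$. The grading rules give $KE^HK\in\S_2$ whenever $K\in\S_1$, and
\begin{equation}\label{rules}
(K+Z)E^H(K+Z)=KE^HK,\qquad ZK^HZ=0\qquad(Z\in\S_2).
\end{equation}
Let $A$ be a solution with $\|A\|_2\le\mu$; at least one exists. Write $A/\mu=E+F+Z_0$ with $Z_0\in\cN$. Apply Lemma~\ref{lem:mob}(b) with $C=E$ and $G=F+Z_0$. It shows that $E$ is a contraction, and $W=K+Z_1$ with $K\in\S_1$ and $Z_1:=\Phi_E^\dagger(Z_0)\in\cN$. Comparing components in $\Phi_E(W)=G$ gives
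$$\Phi_E(K)=F,\qquad\Phi_E(Z_1)=Z_0.$$
By the same lemma and (\ref{rules}), $K+(Z_1+KE^HK)$ is a contraction. Now apply Lemma~\ref{lem:mob}(b) with $C=K$. It shows that $K$ is a contraction and that $Z_1+KE^HK=\Phi_K(Z)$ for a contraction $Z\in\cN$. Thus $A$ has the form (\ref{all}).

Conversely, let $Z\in\cN$ be a contraction. By Lemma~\ref{lem:mob}(a) and (\ref{rules}), $K+\Phi_K(Z)$ is a contraction. The matrix $W:=K+\Phi_K(Z)-KE^HK$ satisfies $W+WE^HW=K+\Phi_K(Z)$. So $E+\Phi_E(W)$ is a contraction, again by Lemma~\ref{lem:mob}(a). Since $\Phi_E(K)=F$, the matrix in (\ref{all}) equals $\mu(E+\Phi_E(W))$. It lies in $A_F+\cN$, so it is a solution of norm at most $\mu$.

Finally, (\ref{all}) is an affine image of the unit ball of $\cN$, with linear part $\mu\Phi_E\Phi_K$. This gives the dimension. \eproof

\begin{remark}\label{rem:sharp}\rm
The constant in (\ref{const}) cannot be lowered. Take the real symmetric $2\times2$ matrices, $X=e_1$ and $B=(1,\sqrt2)^T$. The solutions are $\mat{1&\sqrt2\\ \sqrt2&z}$, $z\in\R$. Here $\|A_F\|_2=2$ and $\sigma_2^\S(X,B)=\sqrt3$. The same constant is known as the norm of $2\times2$ triangular truncation \cite{ACN}. In this example only $z=-1$ is optimal for the spectral norm. So the assertion in \cite{AA} that there are infinitely many such solutions needs the condition $\Phi_E(\Phi_K(\cN))\ne0$.
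\end{remark}

\begin{remark}\rm
The formula $\sigma_2^\S(X,B)=\|A_F\Pi\|_2$ fails for general subspaces, even for the Jordan algebra of a non-unitary scalar product. For $M=\diag(1,t)$ with $t>1$, this algebra consists of the real matrices $\mat{a&tb\\b&z}$. With $X=e_1$ and $B=e_2$, the smallest spectral norm of a solution is $t$, while every solution has norm $1$ on $\cV$.
\end{remark}

\begin{remark}\rm
Theorems~\ref{th:ls} and~\ref{th:opt} also solve the two-sided problem
$$\min_{A\in\S}\big(\|AX-B\|_F^2+\|A^HY-C\|_F^2\big),$$
including its optimal solutions for the Frobenius and spectral norms. Apply them to the triple system of Example~\ref{ex:list}(d), with the data $\diag(X,Y)$ and $\diag(B,C)$.
\end{remark}

We now specialize to structures defined by scalar products. Let $(M_k)$ be a nonempty family of unitary matrices in $\K^{n\times n}$, and let $*_k\in\{T,H\}$ and $\epsilon_k\in\{1,-1\}$. We assume no symmetry of the $M_k$ and no relation between them. Put $\theta_k(A):=M_k^{-1}A^{*_k}M_k$ and
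\begin{equation}\label{family}
\S:=\{A:\theta_k(A)=\epsilon_kA\mbox{ for all }k\},\qquad\cA:=\{G:\theta_k\theta_l(G)=G\mbox{ for all }k,l\}.
\end{equation}
Each $\theta_k$ is a real-linear bijection that preserves singular values, reverses products and commutes with $A\mapsto A^H$. So $\cA$ is a real algebra that contains $I$ and is closed under $G\mapsto G^H$. For $G\in\cA$, the matrix $G^\star:=\theta_l(G)=\theta_k^{-1}(G)$ does not depend on $k$ or $l$, and $\theta_k(G^\star)=G$.

\begin{theorem}\label{th:sp}
Let $\S$ be given by (\ref{family}). Then $R:=\frac12\cP_\cA(XX^H)$ and $L:=R^\star$ are positive semidefinite and satisfy (\ref{syl}). With $P:=LL^\dagger$ and $Q:=RR^\dagger$, the spaces $\S\cap\B_i$ form a grading adapted to $X$. Thus $A_0=PA_FQ$ and $\cN=(I-P)\S(I-Q)$. Further,
$$\sigma_2^\S(X,B)=\|A_FQ\|_2,$$
and (\ref{all}) reduces to $A=A_F+\mu(\Delta_{K^H}Z\Delta_K-KE^HK)$.
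\end{theorem}

\pf Since $\cA$ is closed under $G\mapsto G^H$, the matrix $R$ is Hermitian. Its negative part $R_-$ is a real polynomial in $R$, so it lies in $\cA$. Then
$$-\|R_-\|_F^2=\inp{R}{R_-}=\tfrac12\inp{XX^H}{R_-}\ge0.$$
Hence $R$ and $L$ are positive semidefinite.

For $G\in\cA$ and $A\in\S$ we have $\theta_k(G^\star A+AG)=\epsilon_k(AG+G^\star A)$. So $A\mapsto G^\star A+AG$ preserves $\S$. Also, each $\theta_k$ interchanges $A^HA$ and $AA^H$, so $A^HA\in\cA$ and
$$\|AX\|_F^2=2\inp{A^HA}{R}=\inp{A^HA}{R}+\inp{AA^H}{L}=\inp{LA+AR}{A}.$$
As in Lemma~\ref{lem:syl}, this proves (\ref{syl}). It also shows that $A\in\cN$ if and only if $PA=0$ and $AQ=0$, that is, $\cN=\S\cap\B_2$.

The projector $Q$ is a real polynomial in $R$, so $Q\in\cA$ and $P=Q^\star$. Taking $G=I-Q$ shows that $A\mapsto(I-P)A+A(I-Q)$ preserves $\S$. So $\S$ is the sum of the spaces $\S\cap\B_i$, and these form an adapted grading. By (\ref{ui}) and Theorem~\ref{th:dkw},
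$$\sigma_2^\S(X,B)=\max\{\|A_FQ\|_2,\|PA_F\|_2\}.$$
The two norms are equal because $\theta_k(A_FQ)=\epsilon_kPA_F$. Finally, $E\in\B_0$, so $\Phi_E$ is the identity on $\B_2$. \eproof

\begin{remark}\rm
For a single unitary $M$, the algebra $\cA$ is the commutant of the unitary matrix $M^{-1}M^*$. Thus $\cP_\cA(G)=\sum_\lambda E_\lambda GE_\lambda$, where the $E_\lambda$ are the spectral projectors of $M^{-1}M^*$. In the setting of \cite{AA} this matrix is $\pm I$, so $R=\frac12XX^H$ and $Q=XX^\dagger$. For example, for Hermitian matrices and a reduced SVD $X=U_1\Sigma_1V_1^H$ with singular values $s_i$, we get
$$U_1^HA_FU_1=\big[(s_i^2+s_j^2)^{-1}\big]\circ\big(U_1^HBV_1\Sigma_1+\Sigma_1V_1^HB^HU_1\big).$$
This is the expression derived in the proof of \cite[Theorem 3.2]{AA}. In the statement there, $\Sigma_1$ is printed on the wrong side of each term.
\end{remark}

\medskip\noindent{\bf Conclusion.} For every triple system of matrices, we have found all solutions of $\min_{A\in\S}\|AX-B\|_F$ (Theorem~\ref{th:ls}) and all optimal solutions for the Frobenius and spectral norms (Theorem~\ref{th:opt}). For the other unitarily invariant norms, we have obtained an exact reduction to an unstructured completion problem and the sharp bound (\ref{const}), though not a closed formula. The results on the spectral norm and on general unitarily invariant norms rest on the grading of Theorem~\ref{th:grading}.

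\end{document}
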